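\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\uidim}{\operatorname{UIDim}}
\newcommand{\herdisc}{\operatorname{herdisc}}
\newcommand{\cmp}{\operatorname{cmp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Designed Colorings for Random Sets:\\ A Threshold at UI Dimension Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every subject of a population must be colored red with probability $p$. An adversary sees the colors and picks a stopping time and a sub-population, of size $t$, from a family of UI dimension $d$. Independent coins leave an imbalance of roughly $\sqrt t$. We ask how much a dependent coloring can gain. The best worst-case imbalance is $\Theta(\ln^{3/2}t)$ for $d=1$ and $\Theta(\ln^{5/2}t)$ for $d=2$, but it is $\Omega(t^{1/4})$ already for $d=3$. The main case is $d=2$. We show that a family has UI dimension at most two exactly when its complements form a totally balanced matrix. We then prove that every totally balanced matrix with $n$ columns has factorization norm $O(\ln^2 n)$, which is optimal, and hereditary discrepancy $O(\ln^2 n)$.
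\end{abstract}

\section{Introduction}
An experimenter who draws a sample often learns only afterwards which part of the population matters. Segal-Halevi and Hassidim \cite{SH} model this as follows. The subjects of a population $O$ are colored red by independent coins of bias $p$. A \emph{random-set} $T$ is then chosen, in view of the colors, from a family $H$ of finite subsets of $O$. If $R$ is the set of red subjects, the \emph{imbalance} of $T$ is $\bigl||T\cap R|-p|T|\bigr|$.

Write $H\cap X=\{h\cap X: h\in H\}$. The \emph{UI dimension} $\uidim(H)$ is the least integer $d\ge1$ such that, for every $X$ and every $j\geq1$, the family $H\cap X$ has at most $(j+1)^{d-1}$ members of size $j$. It is shown in \cite{SH} that, with high probability, a large $T$ has imbalance below $d\sqrt{|T|\ln|T|}$, whatever the size of $O$.

An unbiased sample does not require independent coins. Call any random set $R\subseteq O$ with $\Pr[x\in R]=p$ for all $x$ a \emph{design}. We let $O$ be finite or countable, and number the subjects $1,2,\dots$ in order of arrival. The designer knows $H$ and this order. Since an experiment may be stopped early, we also consider the \emph{running imbalance} of $T$: the largest imbalance of a set $T\cap\{1,\dots,\tau\}$. Two cases are immediate:
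\begin{itemize}
\item If $H$ has one member, systematic sampling keeps its running imbalance below $1$.
\item If $H$ contains all finite sets, the adversary picks a monochromatic set, and no design helps.
\end{itemize}
What can a design guarantee between these cases, given only the UI dimension? For independent coins, $d$ enters the bound as a constant factor. For designs it decides the order of growth.

\begin{theorem}\label{thm:main}
Define $f_d$ and $g_d$ by the table
\[
\begin{array}{c|ccc}
 & d=1 & d=2 & d\ge3\\ \hline
f_d(t) & \ln^{3/2}t & \ln^{5/2}t & t^{1/2-1/(2d)}\ln^{3/2}t\\
g_d(t) & \ln^{3/2}t & \ln^{5/2}t & t^{1/2-1/(2d-2)}
\end{array}
\]
There are constants $C_d,c_d>0$, depending only on $d$, such that:
\begin{enumerate}
\item[(a)] If $\uidim(H)\le d$, then for every $p$ there is a design under which, with probability $1$, every $h\in H$ with $|h|\geq 2$ has running imbalance at most $C_d f_d(|h|)$.
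\item[(b)] For $p=1/2$ and all large $t$, there is a family of UI dimension at most $d$, on at most $t$ subjects, in which every coloring leaves some member with running imbalance at least $c_d g_d(t)$. For $d\ge3$ this holds for the plain imbalance too.
\item[(c)] For $d=2$ and the plain imbalance, (a) holds with $\ln^2t$ in place of $f_2$, and (b) holds with $\ln^{3/2}t$ in place of $g_2$.
\end{enumerate}
\end{theorem}

So UI dimension $d$ guarantees polylogarithmic imbalance if and only if $d\le2$, and in that range the order of the running imbalance is determined. We do not determine the exponent for $d\ge3$, nor close the gap in (c). The logarithmic lower bounds come from the recent solution of Tusn\'ady's problem \cite{Wei,Wen,Lei}, and the case $d=1$ is essentially the planar case of that problem.

The main work is the upper bound for $d=2$. It rests on a theorem about a classical family of matrices, the incidence matrices of $\beta$-acyclic hypergraphs and of chordal bipartite graphs. Its terms are defined in Sections \ref{sec:design} and \ref{sec:two}.

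\begin{theorem}\label{thm:tb}
Every totally balanced matrix $M$ with $n\geq2$ columns satisfies
\[
\gamma_2(M)=O(\ln^2 n)\qquad\text{and}\qquad \herdisc(M)=O(\ln^2n).
\]
The first bound is optimal.
\end{theorem}

For an application, take the market research considered in \cite{SH}, with two items on sale. The buyers who accept at least one of two prices form a random-set of UI dimension at most two. Theorem \ref{thm:main} says that, for the running imbalance, this simple market is already the hardest case of dimension two.

\section{Designed Sampling Lemma}\label{sec:design}
We first reduce the construction of designs to a finite problem about signs. We identify a family on a finite population with its incidence matrix, whose rows are the sets and whose columns are the subjects.

\begin{definition}
The \textbf{hereditary discrepancy} of a matrix $M$ is
\[
\herdisc(M)=\max_{Y}\ \min_{\chi\in\{\pm1\}^Y}\ \max_i\ \Bigl|\sum_{j\in Y}M_{ij}\chi_j\Bigr|,
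\]
where $Y$ ranges over sets of columns. The \textbf{factorization norm} $\gamma_2(M)$ is the least value of $\max_i\|\xi_i\|\cdot\max_j\|\eta_j\|$ over vectors in a Hilbert space with $M_{ij}=\langle\xi_i,\eta_j\rangle$.
\end{definition}

Let $H^{\to}$ denote the family of all sets $h\cap\{1,\dots,\tau\}$ with $h\in H$ and $\tau\geq0$.

\begin{lemma}[Designed Sampling Lemma]\label{lem:design}
Let $\uidim(H)\le d$, and let $f(n)=n^\alpha\ln^\beta n$ with $\alpha\ge0$ and $\beta>0$. Suppose that $\herdisc(H^\to\cap X)\le Cf(n)$ whenever $n\ge2$ and $|X|\le n$. Then for every $p$ there is a design under which every $h\in H$ with $|h|\ge2$ always has running imbalance at most $C'f(|h|)$, where $C'=C'(C,d,\alpha,\beta)$.

If the hypothesis holds with $H$ in place of $H^\to$, the conclusion holds for the plain imbalance.
\end{lemma}
\begin{proof}
\emph{Rounding.} Let $F$ be a family on a finite set $X$, with $\herdisc(F)\le D$. Choose $K$ with $2^K\ge|X|$. Give each subject the value $p$, and round it without bias to an adjacent multiple of $2^{-K}$. This changes the sum over any set by at most $1$.

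For $k=K,\dots,1$, let $Y$ be the set of subjects whose value is an odd multiple of $2^{-k}$. Take signs $\chi$ on $Y$ with discrepancy at most $D$, and add $2^{-k}\chi$ or $-2^{-k}\chi$ according to a fair coin. The values stay in $[0,1]$, keep their expectation $p$, and end in $\{0,1\}$. This gives a design on $X$ with imbalance at most $D+1$ on all members of $F$.

\emph{Localizing.} Let $U_t$ be the union of the members of $H$ of size at most $t$. We claim that $|U_t|\le2^{d-1}t$. Take finitely many such members, and discard redundant ones until each has an element that belongs to no other. On these private elements the remaining members cut out distinct singletons, so there are at most $2^{d-1}$ of them. This proves the claim.

Put $t_k=2^k$ if $\alpha>0$, and $t_k=2^{2^{k-1}}$ if $\alpha=0$. Let $X_1=U_{t_1}$ and $X_k=U_{t_k}\setminus U_{t_{k-1}}$. Apply the rounding independently to each family $H^\to\cap X_k$, and color any other subjects by independent coins. Given $h$, let $k$ be least with $|h|\le t_k$. Then $h\subseteq X_1\cup\dots\cup X_k$, so its running imbalance is at most
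\[
\sum_{l\le k}\bigl(Cf(2^{d-1}t_l)+1\bigr)=O(f(t_k)).
\]
Finally, $t_k\le2|h|$ if $\alpha>0$, and $t_k\le|h|^2$ if $\alpha=0$, so $f(t_k)=O(f(|h|))$. For the plain imbalance, use $H\cap X_k$ instead.
\end{proof}

The next lemma is Nikolov's argument \cite[Section 4]{Nik}, stated for a general family.

\begin{lemma}\label{lem:prefix}
If $F$ has $m$ sets on $n$ subjects, then
\[
\herdisc(F^\to)\le5\gamma_2(F)\sqrt{2\ln(4mn)}.
\]
\end{lemma}
\begin{proof}
We use Banaszczyk's theorem \cite{Ban}: if $\eta_1,\dots,\eta_n$ have Euclidean norm at most $1$, and a symmetric convex body $K$ has standard Gaussian measure at least $1-1/(2n)$, then some signs $\chi_j$ put all the partial sums $\sum_{j\le\tau}\chi_j\eta_j$ in $5K$.

Factor $F$ with $\|\eta_j\|\le1$ and $\|\xi_i\|\le\gamma_2(F)$, and project onto the span of the $\xi_i$. Let $K$ consist of the vectors $z$ with $|\langle\xi_i,z\rangle|\le\gamma_2(F)\sqrt{2\ln(4mn)}$ for all $i$. By the union bound, $K$ has the required measure. Apply the theorem to any subsequence of the $\eta_j$.
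\end{proof}

\section{Random-sets of UI dimension two}\label{sec:two}
A family of finite sets has UI dimension one exactly when it is a chain, that is, ordered by containment. By the Union Rule, the unions $h_1\cup\dots\cup h_d$, with $h_k$ taken from the $k$-th of $d$ chains, form a family of UI dimension at most $d$. Both facts are from \cite{SH}. We now describe all the families of dimension two.

\begin{definition}
A $0/1$ matrix is \textbf{totally balanced} if no submatrix is the edge--vertex incidence matrix of a cycle of length at least $3$. It is \textbf{$\Gamma$-free} if, for all $i<i'$ and $j<j'$,
\[
M_{ij}=M_{ij'}=M_{i'j}=1\quad\Longrightarrow\quad M_{i'j'}=1.
\]
\end{definition}
A matrix is totally balanced if and only if its rows and columns can be ordered so that it is $\Gamma$-free \cite{AF,HKS}. This ordering has nothing to do with the order of arrival.

\begin{lemma}[Complement Rule]\label{lem:complement}
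Let $H$ be a family on a finite population, and let $M_{hx}=1$ if $x\notin h$ and $M_{hx}=0$ otherwise. Then $\uidim(H)\le2$ if and only if $M$ is totally balanced.
\end{lemma}
\begin{proof}
$\Rightarrow$: Suppose that $M$ contains a cycle on a set $X$ of $k\ge3$ columns. Then $H\cap X$ has $k$ members of size $k-2$, whereas only $k-1$ are allowed.

$\Leftarrow$: Restrict $M$ to a set $X$ of $n$ columns, and order it to be $\Gamma$-free. Two rows whose first $1$ is in the same column have nested supports. Hence distinct rows with exactly $r\ge1$ ones start in distinct columns, all among the first $n-r+1$. Taking $r=n-j$, we see that $H\cap X$ has at most $j+1$ members of any size $j<n$. The case $j=n$ is trivial.
\end{proof}

In particular, a totally balanced matrix with $n$ columns has at most $(n+1)^2$ distinct rows.

\begin{example}\label{exm:grid}
Let $M$ be the incidence matrix of the quadrants $\{x\le a,\ y\le b\}$ on the $k\times k$ grid. Their complements are unions from two chains, so $M$ is totally balanced. It satisfies $\gamma_2(M)=\Theta(\ln^2k)$ \cite{MNT}. This is the optimality claim of Theorem \ref{thm:tb}.\qed
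\end{example}

\begin{remark}
Dimension two cannot be reduced to a bounded number of chains. There are $2^{\Theta(n\ln^2n)}$ $\Gamma$-free matrices of size $n\times n$ \cite{Spi}. Unions from $k$ chains give at most $(n+1)^{2kn}$ matrices of that size, since each chain is described by a rank for every column and a threshold for every row.
\end{remark}

\section{Decomposing totally balanced matrices}
We show that a totally balanced matrix is a signed sum of one-dimensional pieces, few of which involve any given row or column. Below, $[\,\cdot\,]$ is $1$ if the enclosed statement is true and $0$ otherwise.

\begin{definition}
An \textbf{interval matrix} is a $0/1$ matrix whose ones are consecutive in every row, or consecutive in every column. A \textbf{piece} is a matrix
\[
(i,j)\mapsto\pm\,[i\in I]\,[j\in J]\,Q_{ij},
\]
where $Q$ is an interval matrix and $I,J$ are arbitrary sets. The piece \textbf{touches} the rows in $I$ and the columns in $J$.
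\end{definition}

\begin{theorem}[Decomposition Theorem]\label{thm:decomp}
Let $M$ be an $m\times n$ $\Gamma$-free matrix, and let $N=m+n$. There is a random finite list of pieces such that:
\begin{enumerate}
\item[(i)] almost surely, the pieces sum to $M$, and at most three of them are nonzero at any entry;
\item[(ii)] the expected number of pieces touching any given row or column is at most $\Lambda:=\lceil11(1+\ln N)+2\log_2N\rceil$.
\end{enumerate}
\end{theorem}

We need two preparations. The first expresses $M$ through connectivity. Take vertices $u_1,\dots,u_m$ and $v_1,\dots,v_n$. For $0\le i\le m$ and $0\le j\le n$, let $G_{ij}$ be the graph on all $N$ vertices whose edges are the pairs $u_kv_l$ with $k\le i$, $l\le j$ and $M_{kl}=1$. Let $K_w(i,j)$ be the vertex set of the component of $w$ in $G_{ij}$. It can only grow when $i$ or $j$ increases.

\begin{lemma}\label{lem:connect}
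For $i,j\geq 1$, we have $M_{ij}=1$ if and only if $u_i$ and $v_j$ are connected in $G_{ij}$.
\end{lemma}
\begin{proof}
One direction is clear. For the other, take a shortest path
\[
u_{i_0},v_{j_0},u_{i_1},v_{j_1},\dots,u_{i_s},v_{j_s}
\]
in $G_{ij}$ with $i_0=i$ and $j_s=j$, and suppose that $s\ge1$. Then $i_1<i_0$.

If $i_{k+1}<i_k$, then $j_{k+1}<j_k$, because otherwise $\Gamma$-freeness gives the shortcut $u_{i_k}v_{j_{k+1}}$. If $j_{k+1}<j_k$ and $k+2\leq s$, then $i_{k+2}<i_{k+1}$, because otherwise it gives the shortcut $u_{i_{k+2}}v_{j_k}$. By induction $j_s<j_0\le j$, a contradiction.
\end{proof}

The second preparation compares binary strings. Writing $\preceq$ for ``is a prefix of'', put
\begin{equation}\label{eq:cmp}
\cmp(x,y)=\sum_{z}\,[z1\preceq x]\,[z0\preceq y],
\end{equation}
where $z$ ranges over all binary strings. At most one summand is nonzero. The sum is $1$ exactly when $x$ and $y$ disagree somewhere and $x$ has the $1$ at the first disagreement. The first bracket is nonzero for at most $|x|$ strings $z$, and the second for at most $|y|$.

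A string $x$ names an open dyadic subinterval of $(0,1)$ of length $2^{-|x|}$. If the intervals of $x$ and $y$ are disjoint, then $\cmp(x,y)$ is $1$ when that of $x$ is on the right, and $0$ when it is on the left.

\begin{proof}[Proof of Theorem \ref{thm:decomp}]
\emph{Step 1: leaders.} Give the vertices independent exponential labels $\rho(w)$ of mean $1$. Almost surely they are positive and distinct. The \emph{leader} of a set of vertices is its member with the smallest label. Let $r(i,j)$ be the leader of $K_{u_i}(i,j)$, and $c(i,j)$ the leader of $K_{v_j}(i,j)$. Put
\[
W_i=\{r(i,j):0\le j\le n\},\qquad W'_j=\{c(i,j):0\le i\le m\}.
\]
By Lemma \ref{lem:connect},
\begin{equation}\label{eq:product}
M_{ij}=\sum_{w\in W_i\cap W'_j}[r(i,j)=w]\,[c(i,j)=w].
\end{equation}
The label of $r(i,j)$ is nonincreasing in $j$, and that of $c(i,j)$ is nonincreasing in $i$. So for fixed $w$, each of the two brackets is an interval matrix. We shall turn their product into a sum.

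\emph{Step 2: sizes predict which bracket fails.} Let $w\in W_i$, and let $a$ be least with $w\in K_{u_i}(i,a)$. Record the size of the component of $u_i$ just after and just before it absorbs $w$:
\[
s^+=|K_{u_i}(i,a)|,\qquad s^-=|K_{u_i}(i,a-1)|.
\]
If $a=0$, which means that $w=u_i$, put $s^+=s^-=1$. Define the open interval
\[
L_w(i)=(s^+-s^-,\ s^+).
\]
For $w\in W'_j$, let $b$ be least with $w\in K_{v_j}(b,j)$. Define $L'_w(j)$ in the same way from $|K_{v_j}(b,j)|$ and $|K_{v_j}(b-1,j)|$. Its right endpoint is $|K_w(b,j)|$.

We claim that, for $w\in W_i\cap W'_j$,
\begin{align}
c(i,j)=w\ne r(i,j)\quad&\Longrightarrow\quad L_w(i)\text{ lies entirely to the right of }L'_w(j),\label{eq:right}\\
r(i,j)=w\ne c(i,j)\quad&\Longrightarrow\quad L_w(i)\text{ lies entirely to the left of }L'_w(j).\label{eq:left}
\end{align}
Under the hypothesis of \eqref{eq:right}, the component $K_w(i,j)$ contains $v_j$ and is led by $w$, so it does not contain $u_i$. Hence $b\le i$ and $j\le a-1$, and therefore $K_w(b,j)\subseteq K_w(i,a-1)$. The sets $K_w(i,a-1)$ and $K_{u_i}(i,a-1)$ are distinct components of $G_{i,a-1}$, and both are contained in $K_{u_i}(i,a)$. Thus
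\[
|K_w(b,j)|+s^-\le s^+,
\]
which proves \eqref{eq:right}. Exchanging rows and columns proves \eqref{eq:left}.

\emph{Step 3: the pieces.} Apply the increasing map $\lambda\mapsto1-e^{-\rho(w)\lambda}$ to $L_w(i)$. The image is a subinterval of $(0,1)$ of length
\[
\ell\ \ge\ \rho(w)s^-e^{-\rho(w)s^+}.
\]
It contains an open dyadic interval whose length is in $(\ell/4,\ell/2]$. Let $x_w(i)$ name the leftmost one. With $Y=\rho(w)s^+$, we get
\begin{equation}\label{eq:length}
|x_w(i)|\le2+\log_2\frac{s^+}{s^-}+\frac{Y-\ln Y}{\ln2}.
\end{equation}
Obtain a string $y_w(j)$ from $L'_w(j)$ by the same map, and put $\theta=\cmp(x_w(i),y_w(j))$. Then $\theta=1$ in the case \eqref{eq:right}, and $\theta=0$ in the case \eqref{eq:left}. Abbreviating $r=r(i,j)$ and $c=c(i,j)$, we obtain
\begin{equation}\label{eq:key}
[r=w]\,[c=w]=[c=w]+\theta\,[r=w]-\theta\,[c=w].
\end{equation}
Indeed, when the two brackets agree this holds for any $\theta$, and when they differ both sides vanish.

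Substitute \eqref{eq:key} into \eqref{eq:product} and expand $\theta$ by \eqref{eq:cmp}. Each vertex $w$ contributes one piece, with
\[
I=\{i:w\in W_i\},\qquad J=\{j:w\in W'_j\}.
\]
Each pair $(w,z)$ contributes two pieces, with
\[
I=\{i:w\in W_i,\ z1\preceq x_w(i)\},\qquad J=\{j:w\in W'_j,\ z0\preceq y_w(j)\}.
\]
We omit pieces with $I$ or $J$ empty. At the entry $(i,j)$, a nonzero piece of the form $[r=w]$ determines both $w$ and $z$, so there is at most one. Likewise there are at most two of the form $[c=w]$. This proves (i).

\emph{Step 4: counting.} Row $i$ is touched by at most $\sum_{w\in W_i}(1+2|x_w(i)|)$ pieces. Let $S_0\subset\dots\subset S_q$ be the distinct sets among $K_{u_i}(i,0),\dots,K_{u_i}(i,n)$. They do not depend on the labels. Denote their sizes by $1=s_0<\dots<s_q\le N$, and put $s_{-1}=1$.

Let $A_k$ be the event that the leader of $S_k$ is not in $S_{k-1}$, where $A_0$ always holds. The members of $W_i$ correspond to the events $A_k$ that occur, and the member corresponding to $A_k$ has $s^+=s_k$ and $s^-=s_{k-1}$. For $k\ge1$,
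\[
\Pr[A_k]=1-\frac{s_{k-1}}{s_k}\le\ln\frac{s_k}{s_{k-1}},
\]
so $\sum_k\Pr[A_k]\le1+\ln N$.

The variable $Y_k=s_k\min_{w\in S_k}\rho(w)$ is exponential with mean $1$, so $\E[Y_k-\ln Y_k]<2$. It is independent of the vertex at which the minimum is attained, and hence of $A_k$. By \eqref{eq:length}, the expected number of pieces touching row $i$ is at most
\[
\sum_{k=0}^q\left(\Pr[A_k]\Bigl(5+\frac4{\ln2}\Bigr)+2\log_2\frac{s_k}{s_{k-1}}\right)\le11(1+\ln N)+2\log_2N.
\]
The count for a column is the same. This proves (ii).
\end{proof}

\begin{corollary}\label{cor:gamma}
A totally balanced matrix $M$ with $n\geq2$ columns has $\gamma_2(M)=O(\ln^2n)$.
\end{corollary}
\begin{proof}
Delete repeated rows, so that $N\le(n+2)^2$, and order $M$ to be $\Gamma$-free. Write the integers $0,\dots,N$ as binary strings of length $k=\lceil\log_2(N+1)\rceil$. For $a\le e$,
\[
[a\le j<e]=\cmp(e,j)-\cmp(a,j).
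\]
By \eqref{eq:cmp}, an interval matrix therefore has a factorization in which all squared norms are at most $2k$. The same is true of a piece, with zero vectors for the rows and columns that it does not touch.

Concatenate these vectors over the list in Theorem \ref{thm:decomp}. This gives random vectors $\xi_i,\eta_j\in\ell_2$ with $\langle\xi_i,\eta_j\rangle=M_{ij}$ and $\E\|\xi_i\|^2,\E\|\eta_j\|^2\le2k\Lambda$. Regarding them as elements of the Hilbert space with inner product $\E\langle\cdot,\cdot\rangle$, we get $\gamma_2(M)\le2k\Lambda$.
\end{proof}

\section{Upper bounds on the imbalance}
\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $|X|\le n$ and $F=H\cap X$. Then $F$ has at most $(n+1)^d$ members. By Lemmas \ref{lem:design} and \ref{lem:prefix}, it suffices to show that $\gamma_2(F)=O(f_d(n)/\sqrt{\ln n})$.
\begin{itemize}
\item If $d=1$, then $F$ is a chain. After reordering the columns it is an interval matrix, so $\gamma_2(F)=O(\ln n)$.
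\item If $d=2$, then $F$ is the all-ones matrix minus a totally balanced matrix, by the Complement Rule. Since $\gamma_2$ is a norm, Corollary \ref{cor:gamma} gives $\gamma_2(F)=O(\ln^2n)$.
\item For $d\ge3$ we use two known results. A family on $n$ points that has $O(k^d)$ traces on every $k$ points, where $d>1$, has discrepancy $O(n^{1/2-1/(2d)})$ \cite{Mat}. This applies to every restriction of $F$. Also, a matrix with $m$ rows has $\gamma_2=O(\ln(2m))\cdot\herdisc$ \cite{MNT}. Hence $\gamma_2(F)=O(n^{1/2-1/(2d)}\ln n)$.\qedhere
\end{itemize}
\end{proof}

For the plain imbalance, the Decomposition Theorem saves a further factor of $\sqrt{\ln n}$. We first find many directions in which all rows are short.

\begin{lemma}\label{lem:subspace}
Let $M$ and $\Lambda$ be as in Theorem \ref{thm:decomp}. For every set $A$ of columns there is an orthogonal projection $P_A$, onto a subspace of $\R^A\subseteq\R^n$ of dimension at least $|A|/2$, such that $\|P_AM_i\|^2\le288\Lambda^2$ for every row $M_i$.
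\end{lemma}
\begin{proof}
Restrict all rows to $A$, put $B=8\Lambda$, and fix an outcome of the decomposition. Consider a piece that touches $k$ columns of $A$. We claim that there are at most $2k/B$ \emph{basic sets} such that the support of each row of the piece is a disjoint union of basic sets and at most $2B$ leftover columns.
\begin{itemize}
\item Suppose that the ones of $Q$ are consecutive in each row. Cut the $k$ columns into consecutive blocks of size $B$ and a smaller remainder. The full blocks are the basic sets.
\item Suppose that they are consecutive in each column. As we go down the rows of $Q$, each of the $k$ columns enters the support at most once and leaves it at most once. Making these changes one at a time gives sets $Z_0=\emptyset,Z_1,\dots,Z_q$, with $q\le2k$, that include all the row supports. Group the sets $Z_l$ by $\lfloor l/B\rfloor$, and take the intersection of each group. The first intersection is empty, and the others are the basic sets.
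\end{itemize}

Let $P$ project onto the vectors of $\R^A$ that sum to zero on every basic set of every piece. By (ii), the expected number of basic sets is at most $2\Lambda|A|/B=|A|/4$. We have $PM_i=Pe_i$, where $e_i$ is the signed sum of the indicators of the leftovers in row $i$. Leftovers lie in the support of their piece, so by (i) the entries of $e_i$ are at most $3$ in absolute value. By (ii),
\[
\E\|PM_i\|^2\le\E\|e_i\|^2\le9\cdot2B\Lambda=144\Lambda^2.
\]

The matrix $\Sigma=\E P$ has eigenvalues in $[0,1]$ and trace at least $3|A|/4$. So at least $|A|/2$ of its eigenvalues are at least $1/2$. Let $P_A$ project onto the span of their eigenvectors. Then $\|P_AM_i\|^2\le2\langle M_i,\Sigma M_i\rangle\le288\Lambda^2$.
\end{proof}

\begin{corollary}\label{cor:herdisc}
A totally balanced matrix $M$ with $n\geq2$ columns has $\herdisc(M)=O(\ln^2n)$.
\end{corollary}
\begin{proof}
Submatrices are totally balanced, so it suffices to sign all the columns. As before, assume that $M$ is $\Gamma$-free with $m\le(n+1)^2$ rows.

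Let $\beta_u$ be a standard Brownian motion in $\R^n$. Start at $x_0=0$ and run
\[
dx_u=P_{A(u)}\,d\beta_u,\qquad A(u)=\{j:|x_u(j)|<1\}.
\]
A coordinate that reaches $\pm1$ stays there, so the projection changes at most $n$ times. Let $\Phi_u=\sum_j(1-x_u(j)^2)$, and note that $0\le\Phi_u\le|A(u)|$. By It\^o's formula,
\[
\frac{d}{du}\E\Phi_u=-\E\operatorname{rank}P_{A(u)}\le-\tfrac12\E\Phi_u.
\]
At time $U=2\ln(4n)$ we get $\E\Phi_U\le1/4$, so $\Phi_U\le1$ with probability at least $3/4$.

Each $\langle M_i,x_u\rangle$ is a continuous martingale whose quadratic variation at time $U$ is at most $V=288\Lambda^2U$. The exponential martingale inequality and the union bound show that, with probability at least $1/2$, all rows satisfy
\[
|\langle M_i,x_U\rangle|\le\sqrt{2V\ln(4m)}=O(\ln^2n).
\]
Take an outcome in which both events occur, and round each coordinate to a nearest sign. This changes each row sum by at most $\sum_j(1-|x_U(j)|)\le\Phi_U\le1$.
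\end{proof}

This completes Theorem \ref{thm:tb}. It also gives the upper bound in Theorem \ref{thm:main}(c). Indeed, adding an all-ones row preserves total balancedness. So if $\uidim(H)\le2$, every row of $H\cap X$ is a difference of two rows of one totally balanced matrix, and Lemma \ref{lem:design} applies with $f(n)=\ln^2n$.

\section{Lower bounds on the imbalance}
Let $p=1/2$, and let $\chi$ be $+1$ on the red subjects and $-1$ on the others. The imbalance of a set $S$ is then $|\chi(S)|/2$.

We use the solution of Tusn\'ady's problem in the preprints of Wei \cite{Wei} for $D=2$ and Wengiel \cite[Theorem 1.1]{Wen} for $D\ge3$; see also the concurrent work of Lei \cite{Lei}. It states that \emph{for fixed $D\ge2$ and all large $t$, there are $t$ points in $\R^D$ on which every signing has $|\chi(S)|=\Omega(\ln^{D-1/2}t)$ for some orthant $S=\{y:y_1\le x_1,\dots,y_D\le x_D\}$.}

\begin{example}[Unions of chains]\label{exm:chains}
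Let $O$ be such a point set with $D=d+1$, arriving in order of the last coordinate. Let $H$ consist of the sets
\[
\{y\in O:\ y_1>x_1\text{ or }\cdots\text{ or }y_d>x_d\}.
\]
Then $O\in H$, and $\uidim(H)\le d$ by the Union Rule. Every orthant meets $O$ in a set $\{1,\dots,\tau\}\setminus h$ with $h\in H$. Hence under every coloring, $O$ or some other member of $H$ has running imbalance $\Omega(\ln^{d+1/2}t)$. This proves Theorem \ref{thm:main}(b) for $d=1,2$. Taking $D=d=2$ and ignoring time proves the lower bound in (c).\qed
\end{example}

Unions from $d$ chains are never much worse than this. Their complements form an entrywise product of $d$ chain matrices, so tensoring factorizations gives $\gamma_2=O(\ln^dn)$, and Section \ref{sec:design} gives running imbalance $O(\ln^{d+1/2}t)$. From dimension three on, other families are far harder.

\begin{example}[Complements of hyperplanes]\label{exm:projective}
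Let $d\ge3$ and let $q$ be prime. Let $O$ be the projective space of dimension $d-1$ over $\mathbb F_q$, which has $n\le2q^{d-1}$ points. Let $H$ consist of the complements of its $n$ hyperplanes.
\begin{itemize}
\item $\uidim(H)\le d$. \emph{Proof:} Let $X\subseteq O$, and let $D_1,\dots,D_k$ be distinct members of $H\cap X$ of size $j$. Choose a maximal linearly independent set $B_i\subseteq X\setminus D_i$, so that $|B_i|\le d-1$. If $B_i\cap D_l=\emptyset$, then the $l$-th hyperplane contains $B_i$ and hence $X\setminus D_i$. This gives $D_l\subseteq D_i$, so $l=i$. Bollob\'as's inequality \cite{Bol} says that set-pairs with $B_i\cap D_l=\emptyset\Leftrightarrow i=l$ satisfy $\sum_i\binom{|B_i|+|D_i|}{|B_i|}^{-1}\le1$. Therefore
\[
k\le\binom{j+d-1}{d-1}\le(j+1)^{d-1}.
\]
\item Every coloring leaves imbalance at least $\frac12q^{(d-2)/2}$ on some member. \emph{Proof:} Each point is in $q^{d-1}$ members of $H$, and each pair of points is in $q^{d-1}-q^{d-2}$. Hence
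\[
\sum_{h\in H}\chi(h)^2=q^{d-2}n+(q^{d-1}-q^{d-2})\chi(O)^2\ge q^{d-2}n.
\]
\end{itemize}
Let $q$ be the largest prime with $2q^{d-1}\le t$. By Bertrand's postulate the imbalance is $\Omega(t^{1/2-1/(2d-2)})$. This completes Theorem \ref{thm:main}.\qed
\end{example}

\section{Related Work in Combinatorics and Discrepancy Theory}
\subsection{UI Dimension and Totally Balanced Matrices}
The count of rows in the second half of the Complement Rule goes back to Anstee \cite{Ans}. We have not seen it connected to the UI dimension.

The closest work to our Decomposition Theorem is by Chakraborty and Jo \cite{CJ}. Answering questions of Spinrad \cite{Spi}, they give labels of $O(\ln^2N)$ bits for $\Gamma$-free matrices. Their membership test (Theorem 6.3 there) can be read as a sum of products of \emph{two} interval conditions, with $O(\ln n)$ summands for each row and column. It therefore implies $\gamma_2=O(\ln^3n)$, and through Section \ref{sec:design} a running imbalance of $O(\ln^{7/2}t)$. This is the best bound on $\gamma_2$ that we know how to extract from earlier work.

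Our formula \eqref{eq:product} is a randomized counterpart of their test. The new step is \eqref{eq:right}--\eqref{eq:key}, which removes one of the two conditions at a cost that telescopes. It yields the optimal exponent.

Several devices in the proof are borrowed. Lemma \ref{lem:connect} is a relative of the forest representation in \cite{CJ} and of the fill-in lemma of Rose, Tarjan and Lueker \cite{RTL}. The sets $W_i$ are Cohen's least-element lists \cite{Coh}. Naming an interval by a dyadic subinterval is the idea of the Gilbert--Moore code \cite{GM}.

\subsection{Designs and Discrepancy}
Discrepancy methods have been used for experimental design before, notably by Harshaw, S\"avje, Spielman and Zhang \cite{HSSZ}. The rounding in Lemma \ref{lem:design} is that of Lov\'asz, Spencer and Vesztergombi \cite{LSV}, randomized as by Doerr \cite{Doe}. The bound on $|U_t|$ is the argument by which Hanneke and Yang \cite{HY} bound disagreement regions through the star number.

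The walk in Corollary \ref{cor:herdisc} follows Bansal \cite{Bsl} and Lovett and Meka \cite{LM}. Bansal and Garg \cite{BG} used a walk with exact constraints on large blocks to get discrepancy $O(\ln^2n)$ for planar boxes, and Nikolov \cite{Nik} improved this to $O(\ln^{3/2}n)$. We do not know whether his bound extends to all totally balanced matrices. If it does, the lower bound in Theorem \ref{thm:main}(c) is tight.

\begin{thebibliography}{99}\small
\bibitem{Ans} R. P. Anstee. Hypergraphs with no special cycles. \emph{Combinatorica} 3, 1983.
\bibitem{AF} R. P. Anstee and M. Farber. Characterizations of totally balanced matrices. \emph{J. Algorithms} 5, 1984.
\bibitem{Ban} W. Banaszczyk. On series of signed vectors and their rearrangements. \emph{Random Structures Algorithms} 40, 2012.
\bibitem{Bsl} N. Bansal. Constructive algorithms for discrepancy minimization. \emph{FOCS}, 2010.
\bibitem{BG} N. Bansal and S. Garg. Algorithmic discrepancy beyond partial coloring. \emph{STOC}, 2017.
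\bibitem{Bol} B. Bollob\'as. On generalized graphs. \emph{Acta Math. Acad. Sci. Hungar.} 16, 1965.
\bibitem{CJ} S. Chakraborty and S. Jo. Optimal labeling schemes for $\Gamma$-free matrices. arXiv:2610.29184, 2026.
\bibitem{Coh} E. Cohen. Size-estimation framework with applications to transitive closure and reachability. \emph{J. Comput. System Sci.} 55, 1997.
\bibitem{Doe} B. Doerr. Generating randomized roundings with cardinality constraints and derandomizations. \emph{STACS}, 2006.
\bibitem{GM} E. N. Gilbert and E. F. Moore. Variable-length binary encodings. \emph{Bell System Tech. J.} 38, 1959.
\bibitem{HY} S. Hanneke and L. Yang. Minimax analysis of active learning. \emph{J. Mach. Learn. Res.} 16, 2015.
\bibitem{HSSZ} C. Harshaw, F. S\"avje, D. A. Spielman and P. Zhang. Balancing covariates in randomized experiments with the Gram--Schmidt walk design. \emph{J. Amer. Statist. Assoc.} 119, 2024.
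\bibitem{HKS} A. J. Hoffman, A. W. J. Kolen and M. Sakarovitch. Totally-balanced and greedy matrices. \emph{SIAM J. Algebraic Discrete Methods} 6, 1985.
\bibitem{Lei} Y. Lei. Tusn\'ady's problem and online two-sample thinning. arXiv:2611.08455, 2026.
\bibitem{LSV} L. Lov\'asz, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. \emph{European J. Combin.} 7, 1986.
\bibitem{LM} S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.} 44, 2015.
\bibitem{Mat} J. Matou\v sek. Tight upper bounds for the discrepancy of half-spaces. \emph{Discrete Comput. Geom.} 13, 1995.
\bibitem{MNT} J. Matou\v sek, A. Nikolov and K. Talwar. Factorization norms and hereditary discrepancy. \emph{Int. Math. Res. Not.}, 2020.
\bibitem{Nik} A. Nikolov. Tighter bounds for the discrepancy of boxes and polytopes. \emph{Mathematika} 63, 2017. arXiv:1701.05532.
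\bibitem{RTL} D. J. Rose, R. E. Tarjan and G. S. Lueker. Algorithmic aspects of vertex elimination on graphs. \emph{SIAM J. Comput.} 5, 1976.
\bibitem{SH} E. Segal-Halevi and A. Hassidim. Concentration inequalities for random sets. arXiv:1612.08580, 2016.
\bibitem{Spi} J. P. Spinrad. Nonredundant 1's in $\Gamma$-free matrices. \emph{SIAM J. Discrete Math.} 8, 1995.
\bibitem{Wei} Z. Wei. Tight bounds for Tusn\'ady's problem in the plane. arXiv:2610.08130, 2026.
\bibitem{Wen} N. Wengiel. Resolving Tusn\'ady's problem. arXiv:2611.06998, 2026.
\end{thebibliography}

\end{document}
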